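\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wb}{\overline{w}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator*{\argmin}{argmin}

\title{Global solution by one linear program and a sharp overfitting threshold for multiple hyperparameter selection in support vector classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bilevel model of support vector classification (SVC) with feature selection, the regularization parameter and one bound per feature are chosen to minimize the $K$-fold cross-validation error. Existing methods for this model compute stationary points. This paper studies its global solutions. We show that the bounds can force all $K$ classifiers to coincide, so that the cross-validation error becomes a training error. For Gaussian models with $N$ data points and $n$ features, this gives a sharp phase transition at the linear separability threshold $\kappa^*\le 1/2$. If $n/N\to\kappa<\kappa^*$, the optimal leave-one-out error stays away from zero. If $\kappa>\kappa^*$, the optimal value is zero, and a single linear program yields a global solution for all partitions into $K\ge K_0$ folds at once, where $K_0$ is a constant. For each $K\ge2$, slightly more than $2N$ noise features suffice to make the optimal value zero. Finally, we give distributions on which an untuned SVC has test error close to $0$, whereas the classifiers of every global solution have test error close to $1/2$ or worse.
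\end{abstract}

\section{Introduction}

Support vector classification (SVC) depends on hyperparameters, which are usually chosen by minimizing a cross-validation error over a grid. The size of the grid is exponential in the number of hyperparameters. Bilevel optimization was proposed as a way around this curse of dimensionality. A basic example is the model of Kunapuli, Bennett, Hu and Pang \cite{KBHP}, in which the training problem has box constraints $-\wb\le w\le\wb$, and the upper level selects the regularization parameter $C$ together with all $n$ entries of $\wb$. A small entry is meant to mark an irrelevant feature.

Such models are usually solved as mathematical programs with equilibrium constraints (MPECs), for instance by the relaxation of Scholtes \cite{Scholtes}; see \cite{LLZ} for the case where only $C$ is selected. Qian, Li and Zemkoho \cite{QLZ} treat the model with feature bounds. They verify a constraint qualification at points where the bounds are inactive and a rank condition holds, and they combine the relaxation with an LP--Newton method to compute C-stationary points. These results do not address global optimality. Related problems are hard in the worst case: bilevel linear programming is NP-complete with one upper-level variable \cite{SC}, and so is the exact tuning of the Lasso \cite{Sharma}.

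It is also unclear whether a global solution is desirable. For ridge regression with one hyperparameter, minimizing the leave-one-out error is asymptotically optimal even when the dimension is proportional to the sample size \cite{HMRT}. On the other hand, a search over many hyperparameters can overfit the validation criterion. This effect is discussed and observed in \cite{Ng,CT,LVD,SBF}, and upper bounds on it are given in \cite{Bao}.

The closest result known to us is due to \v{C}ervinka \cite{Cervinka}. For one hold-out set, a smooth training loss and one penalty per feature, he shows that the training data affect the optimal value only through sign conditions. As noted there, that theorem does not extend to cross-validation. The difficulty is that one vector of hyperparameters has to control $K$ different training problems. We therefore ask three questions about the model of \cite{KBHP,QLZ}. (a) What is its optimal value? (b) Can a global solution be computed efficiently when there are many hyperparameters? (c) Does a global solution give a good classifier?

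Our contributions are as follows. Firstly, for arbitrary bounded data, we show that the feature bounds can make every fold return the same $\ell_1$-penalized classifier, fitted to the \emph{whole} data set (Theorem~\ref{thm:any}). Secondly, and mainly, we prove that the optimal leave-one-out error in Gaussian models has a sharp phase transition at the linear separability threshold. Above the threshold, one linear program (LP) solves the bilevel problem globally, with value zero, for every sufficiently large number of folds (Theorem~\ref{thm:main}). A second construction covers every fixed $K\ge2$ at an explicit larger threshold (Theorem~\ref{thm:fixed}). Thirdly, we show that all global solutions can be as bad as guessing on problems that an untuned SVC solves almost perfectly (Theorem~\ref{thm:test}).

The separability threshold itself is due to Cover \cite{Cover} for random labels and to Cand\`es and Sur \cite{CS} for the logistic model. The LP in Theorem~\ref{thm:main} defines the minimum $\ell_1$-norm separator, whose margin and test error were analysed by Liang and Sur \cite{LS}. Like them, we use the Gaussian min-max method \cite{Gordon,Stojnic,TOH}. The new step is a rigidity property of this separator: within its own box, it remains the SVC solution after the deletion of \emph{any} small constant fraction of the data.

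Section~\ref{sec:model} introduces the model and treats arbitrary data. Section~\ref{sec:lp} gives the global solutions and the phase transition, and Section~\ref{sec:test} deals with the test error. The two longer proofs are in the appendices.

\medskip
\noindent{\bf Notations.} We write $[n]=\{1,\dots,n\}$, and $\one$ is the all-ones vector. Inequalities between vectors, $|x|$ and $x_+=\max(x,0)$ are taken componentwise, and $\|x\|_0$ counts nonzero entries. For a matrix, $\|\cdot\|$ is the spectral norm. A subscript $V$ selects the entries or rows indexed by $V$. The standard normal distribution function is $\Phi$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $N\to\infty$.

\section{Bilevel cross-validation for SVC with feature bounds}\label{sec:model}

Let $(x_i,y_i)\in\R^n\times\{\pm1\}$, $i\in[N]$, be the data. As in \cite{QLZ}, a bias term is represented by a constant feature. Put $z_i=y_ix_i$, and let $Z\in\R^{N\times n}$ have rows $z_i^\top$. The set $[N]$ is partitioned into $K\ge2$ validation sets $\cN_1,\dots,\cN_K$ of size $m=N/K$. The case $K=N$ is leave-one-out cross-validation. We also put $\cN_0=\emptyset$ and
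\[
L_I(w)=\sum_{i\in I}(1-z_i^\top w)_+,\qquad I\subseteq[N].
\]
For $C>0$, $\wb\in\R^n_+$ and $t=0,\dots,K$, the lower-level problem has the unique solution
\begin{equation}\label{eq:lower}
w^t=w^t(C,\wb)=\argmin_{|w|\le\wb}\Big\{\tfrac12\|w\|_2^2+C\,L_{[N]\setminus\cN_t}(w)\Big\}.
\end{equation}
Thus $w^1,\dots,w^K$ are the fold classifiers, and $w^0$ is refitted on all data with the same hyperparameters. The multiple hyperparameter selection problem is
\begin{equation}\tag{MHS}\label{MHS}
E^*=\min_{C>0,\ \wb\ge0}E(C,\wb),\qquad
E(C,\wb)=\frac1N\sum_{t=1}^K\big|\{i\in\cN_t: z_i^\top w^t\le0\}\big|.
\end{equation}
A zero margin counts as an error here; in \cite{QLZ}, zero margins are excluded by assumption. That paper also restricts $C$ and $\wb$ to prescribed intervals. Our lower bounds hold under any such restriction, and we will indicate which hyperparameters our constructions use.

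We also consider the hinge loss in the upper level,
\[
H^*=\inf_{C>0,\ \wb\ge0}H(C,\wb),\qquad H(C,\wb)=\frac1N\sum_{t=1}^KL_{\cN_t}(w^t).
\]
The training counterparts of $E$ and $H$ are
\[
\widehat E(w)=\frac1N\big|\{i\in[N]:z_i^\top w\le0\}\big|,\qquad \widehat H(w)=\frac1NL_{[N]}(w).
\]
Clearly $E\le H$ and $\widehat E\le\widehat H$. We begin with a standard exchange argument.

\begin{lemma}\label{lem:exchange}
For all $C$ and $\wb$, we have $H(C,\wb)\ge\widehat H(w^0)$. If $K=N$, then also $E(C,\wb)\ge\widehat E(w^0)$.
\end{lemma}
\begin{proof}
Let $F_t$ be the objective in \eqref{eq:lower}, so that $F_0=F_t+CL_{\cN_t}$. Adding $F_0(w^0)\le F_0(w^t)$ and $F_t(w^t)\le F_t(w^0)$ gives $L_{\cN_t}(w^0)\le L_{\cN_t}(w^t)$. Summation over $t$ proves the first claim. The second follows because a point is misclassified exactly when its hinge loss is at least $1$.
\end{proof}

Cross-validation is useful because of the gap in these inequalities, which corrects the optimism of the training error. The next result shows that feature bounds can close the gap.

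\begin{theorem}\label{thm:any}
Let $Z$ be any matrix with entries in $[-1,1]$, let $\nu\in(0,1)$, and let
\[
\lambda\ge\min\Big\{2m,\ \sqrt{32\,m\log(nK/\nu)}\Big\}.
\]
Fix a minimizer $w_\lambda$ of $L_{[N]}(w)+\lambda\|w\|_1$, and draw the partition uniformly at random. With probability at least $1-\nu$, and for every partition if $\lambda\ge2m$,
\[
w^t(C,|w_\lambda|)=w_\lambda\qquad\text{for } t=0,\dots,K\text{ and all } C>4\|w_\lambda\|_\infty/\lambda.
\]
In that case $E(C,|w_\lambda|)=\widehat E(w_\lambda)$ and
\begin{equation}\label{eq:sandwich}
\min_w\widehat H(w)\ \le\ H^*\ \le\ \min_w\Big\{\widehat H(w)+\frac\lambda N\|w\|_1\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
Write $w=w_\lambda$. By optimality, there are $\alpha_i\in[0,1]$ such that $-\alpha_iz_i$ is a subgradient of $L_{\{i\}}$ at $w$ and
\[
\sum_{i=1}^Na_{ij}=\lambda\quad\text{whenever }w_j\ne0,\qquad\text{where } a_{ij}=\alpha_iZ_{ij}\sign(w_j)\in[-1,1].
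\]
We claim that $\sum_{i\in\cN_t}a_{ij}\le3\lambda/4$ for all such $j$ and all $t$. This is clear if $\lambda\ge2m$ or $t=0$. Otherwise the sum has mean $\lambda/K\le\lambda/2$. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, it exceeds $3\lambda/4$ with probability at most $\exp(-\lambda^2/(32m))\le\nu/(nK)$. A union bound gives the claim with probability at least $1-\nu$.

The vector $q=w-C\sum_{i\notin\cN_t}\alpha_iz_i$ is a subgradient at $w$ of the objective in \eqref{eq:lower}. If $w_j\neq0$, then $\sign(w_j)q_j\le|w_j|-C\lambda/4\le0$. Any $w'$ with $|w'|\le|w|$ satisfies $\sign(w_j)(w'_j-w_j)\le0$ for these $j$, and $w'_j=w_j=0$ for the others. Hence $q^\top(w'-w)\ge0$, so $w^t=w$. This gives the value of $E$ and the upper bound in \eqref{eq:sandwich}. The lower bound is Lemma~\ref{lem:exchange}.
\end{proof}

For leave-one-out cross-validation we may take $\lambda=2$. The optimal value $H^*$ is then within $2\|w\|_1/N$ of the unregularized minimum of the training loss, for any minimizer $w$ of that loss. Lemma~\ref{lem:exchange} holds for any regularizer that is shared by the folds, so no richer family of regularizers can go below this minimum.

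\section{Global solution by linear programming}\label{sec:lp}

We now let the number of hyperparameters grow in proportion to the sample size. The data have a fixed number of informative directions and are Gaussian in the others.

\begin{assumption}\label{ass}
We have $n/N\to\kappa\in(0,\infty)$ and $Z=[\,\Xi,\ G\,]\,T$, where:
\begin{itemize}
\item the rows of $\Xi\in\R^{N\times r}$ are independent copies of a fixed random vector $\xi\in\R^r$ with $\Ex\|\xi\|_2^2<\infty$, such that $\Pb(v^\top\xi=0)=0$ and $\Pb(v^\top\xi<0)>0$ for all $v\ne0$;
\item $G\in\R^{N\times(n-r)}$ has independent standard normal entries and is independent of $\Xi$;
\item $T\in\R^{n\times n}$ is deterministic, and $\|T\|,\|T^{-1}\|\le B$ for a constant $B$.
\end{itemize}
\end{assumption}

With a standard normal variable $\gamma$ independent of $\xi$, define
\[
\kappa^*=\inf_{v\in\R^r}\Ex\big[(\gamma-v^\top\xi)_+^2\big].
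\]
The choice $v=0$ shows that $\kappa^*\le1/2$.

\begin{example}
If the features are standard normal and independent of the labels, we may take $r=1$ and $\xi$ standard normal. Then $\kappa^*=1/2$, which is Cover's threshold \cite{Cover}. Next, let the features be centred Gaussian, with covariance eigenvalues bounded away from $0$ and $\infty$, and append a constant feature. Suppose that the labels follow a logistic model with fixed intercept and signal strength. Then Assumption~\ref{ass} holds with $\xi=(y,yX)$, where $X$ is the standardized signal, and $\kappa^*$ is the curve $h_{\rm MLE}$ of \cite[Theorem 1]{CS}.
\end{example}

Our method is to compute a solution $\hat w$ of
\begin{equation}\tag{LP}\label{LP}
\min_{w\in\R^n}\ \|w\|_1\quad\text{s.t.}\quad Zw\ge\one,
\end{equation}
and to return $\wb=|\hat w|$. It does not use the partition. The following theorem is our main result; the proof is in Appendix~\ref{app:main}.

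\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[\rm(a)] If $\kappa>\kappa^*$, there are constants $K_0$, $C_0$ and $R$ such that the following holds w.h.p. Problem \eqref{LP} is feasible, and each of its solutions $\hat w$ satisfies $\|\hat w\|_2\le R$ and
\begin{equation}\label{eq:rigid}
\hat w=\argmin_{|w|\le|\hat w|}\Big\{\tfrac12\|w\|_2^2+C\,L_{[N]\setminus V}(w)\Big\}
\end{equation}
for all $C\ge C_0/\sqrt N$ and all $V\subseteq[N]$ with $|V|\le N/K_0$. Hence, for every partition into $K\ge K_0$ folds, $(C,|\hat w|)$ is a global solution of \eqref{MHS}, and $E^*=H^*=0$.
\item[\rm(b)] If $\kappa<\kappa^*$, there is a constant $\delta>0$ such that w.h.p. $E^*\ge\delta$ for $K=N$, and $H^*\ge\delta$ for every $K$ and every partition.
\end{itemize}
\end{theorem}

The threshold $\kappa^*$ is therefore exact for the leave-one-out error, and it is exact for the hinge objective whenever $K\to\infty$, however slowly. For example, with random labels and $n=0.51N$, the bilevel model reports a leave-one-out error of zero. Since \eqref{eq:rigid} holds for all $V$ at once, the same hyperparameters also score zero if the data are split anew after tuning.

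Any fixed $C>0$ can be used in part (a), and upper limits on the entries of $\wb$ do no harm if they are at least $R$. As $w^t$ is continuous in $\wb$, the error $E$ remains zero when the zero entries of $|\hat w|$ are replaced by sufficiently small positive numbers. Together with lower-level multipliers, the solution is a global minimizer of the MPEC in \cite{QLZ}. All feature bounds are active at $\wb=|\hat w|$, so this point lies outside the case covered by \cite[Theorem 1]{QLZ}.

The constant $K_0$ depends on $\kappa$, $B$ and the law of $\xi$, whereas the experiments in \cite{QLZ} use $K=3$. For small $K$ we use a different construction, with a box so small that the hinge loss is linear on it. Put
\[
\rho_K=\frac2\pi\arcsin\sqrt{1-\frac1K},\qquad
\kappa_K=\max\Big\{\frac{\pi-1}2,\ \frac1{2\rho_K^2}\Big\}.
\]
Thus $\kappa_2=2$, $\kappa_3<1.36$, $\kappa_4=9/8$, and $\kappa_K<1.08$ for $K\ge5$. The next result is proved in Appendix~\ref{app:fixed}.

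\begin{theorem}\label{thm:fixed}
Let Assumption~\ref{ass} hold with $T=I$. Fix $K\ge2$, and let the partition be independent of the data.
\begin{itemize}
\item[\rm(a)] For every $\kappa>0$, we have $E^*\le\Phi(-\rho_K\sqrt\kappa)+o_P(1)$.
\item[\rm(b)] If $\kappa>\kappa_K$, then w.h.p. $E^*=0$, and a global solution is obtained by solving one LP and rescaling the result.
\end{itemize}
Both bounds are attained with any prescribed $C>0$ and with $\wb_1=\dots=\wb_r=0$, that is, with all informative features removed.
\end{theorem}

For instance, if $K=3$ and $n=N$, noise features alone bring the cross-validation error below $28\%$ in the limit.

\section{Test error of global solutions}\label{sec:test}

Let $\Err(w)=\Pb(z^\top w\le0)$ be the error of $w$ on a new data point. At the global solution in Theorem~\ref{thm:fixed}(b), all of $w^0,\dots,w^K$ have test error exactly $1/2$. We now show that choosing another global solution need not help. To begin with, in the leave-one-out case no global solution selects few features, even if only $r$ of them are informative.

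\begin{corollary}
Let Assumption~\ref{ass} hold with $\kappa>\kappa^*$, and let $K=N$. There is $c>0$ such that w.h.p. every global solution of \eqref{MHS} satisfies $\widehat E(w^0)=0$ and $\|\wb\|_0\ge cN$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:exchange}. Proposition~\ref{prop:geom}(ii) in the appendix then gives $\eta\sqrt N\|w^0\|_2<\|w^0\|_1\le\sqrt{\|\wb\|_0}\,\|w^0\|_2$ for a constant $\eta>0$.
\end{proof}

\begin{theorem}\label{thm:test}
Fix $\varepsilon>0$, $\kappa>1/2$ and $K\ge2$, and let the partition into $K$ folds be independent of the data. There is a model satisfying Assumption~\ref{ass}, with $r=1$ and $T=I$, in which the following statements hold w.h.p.
\begin{itemize}
\item[\rm(a)] The SVC with $C=1/N$ and no feature bounds has test error at most $\varepsilon$, whether it is trained on all data or on any of the $K$ training sets.
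\item[\rm(b)] For leave-one-out cross-validation, $E^*=0$, and every global solution of \eqref{MHS} has $\Err(w^0)\ge1/2-\varepsilon$.
\item[\rm(c)] If $\kappa>\kappa_K$, then $E^*=0$ for $K$-fold cross-validation, and every global solution of \eqref{MHS} has $\Err(w^t)\ge1/2-\varepsilon$ for all $t\in[K]$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $M>1$ be a large constant and $p=M^{-3/2}$. Let $\xi=M$ with probability $1-p$, and $\xi=-M^2$ with probability $p$.

For (a), note that w.h.p. at most $2pN$ points have $\xi_i<0$. At $(1/M,0,\dots,0)$, the training objective is then at most $1/(2M^2)+2p(1+M)\le\omega:=5M^{-1/2}$. The training set has $N'\ge N/2$ points. So the minimizer $w$ has $\|w\|_2\le\sqrt{2\omega}$, and its average hinge loss on that set is at most $2\omega$. The ramp loss $\min\{1,(1-s)_+\}$ is bounded and $1$-Lipschitz, and it lies between the misclassification loss and the hinge loss. By the Rademacher bound for linear classes (see \cite{BM}), its mean exceeds its sample average by at most $2\varrho\,(\Ex\|z\|_2^2/N')^{1/2}+o_P(1)$, uniformly over $\|w\|_2\le\varrho$. Since $\Ex\|z\|_2^2/N\to\kappa$, we obtain
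\[
\Err(w)\le2\omega+4\sqrt{\omega\kappa}+o_P(1),
\]
which proves (a) for large $M$.

In (b) and (c), we have $E^*=0$ by Theorems~\ref{thm:main}(a) and~\ref{thm:fixed}(b). At a global solution in (c), $w^t$ makes no error on $\cN_t$. At a global solution in (b), $w^0$ makes no error on $[N]$, by Lemma~\ref{lem:exchange}. So it suffices to bound the test error of any $w=(v,b)\in\R\times\R^{n-1}$ that makes no error on one of the $K$ sets $\cN_t$.

Let $O=\{i\in\cN_t:\xi_i<0\}$, and let $G_i$ be the $i$th row of $G$. W.h.p., for each $t$, we have $O\ne\cN_t$, $|O|\ge pN/(2K)$ and $\|\sum_{i\in O}G_i\|_2^2\le2\kappa N|O|$. Both signs of $\xi$ occur in $\cN_t$, so $b\ne0$. Summing $z_i^\top w>0$ over $O$ gives $vM^2|O|<\|b\|_2\sqrt{2\kappa N|O|}$, and hence $vM/\|b\|_2<2\sqrt{K\kappa}\,M^{-1/4}$. Therefore
\[
\Err(w)\ge(1-p)\,\Phi\big(-vM/\|b\|_2\big)\ge(1-p)\,\Phi\big(-2\sqrt{K\kappa}\,M^{-1/4}\big).
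\]
The right-hand side tends to $1/2$ as $M\to\infty$.
\end{proof}

\section{Conclusions}

In the Gaussian models studied here, the bilevel SVC problem with feature bounds becomes easy to solve globally once there are enough features. The reason is that the bounds can encode a classifier fitted to the validation data. The optimal value is then zero regardless of the test error, and exact tuning can be much worse than no tuning. A smaller cross-validation error is thus not in itself evidence of a better classifier for this model.

Two questions remain open. For the misclassification objective with $K<N$, we have not proved the converse of Theorem~\ref{thm:main}(a). For fixed $K$, applying Proposition~\ref{prop:nonsep} to each fold only shows that $E^*$ stays away from zero when $\kappa<\kappa^*/K$. Also, the constants $\kappa_K$ are not claimed to be optimal, and the exact threshold for a given small $K$ is unknown.

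\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Throughout this appendix, Assumption~\ref{ass} holds, and constants may depend on $\kappa$, $B$ and the law of $\xi$. We write $Tw=(v,b)\in\R^r\times\R^{n-r}$, so that $Zw=\Xi v+Gb$. The vectors $g\in\R^N$ and $h\in\R^{n-r}$ are standard normal, independent of each other and of the data. We use Gordon's comparison inequality in the following form.

\begin{lemma}[\cite{Gordon}; {\cite[Theorem II.1(i)]{TOH}}]\label{lem:gordon}
Let $\mathcal X$ and $\mathcal Y$ be nonempty compact subsets of Euclidean spaces, let $P_1$ and $P_2$ be linear maps, and let $\psi$ be continuous on $\mathcal X\times\mathcal Y$. Let $G$, $g$ and $h$ have compatible sizes and independent standard normal entries. Define the primary and auxiliary values
\begin{align*}
\Psi&=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \big\{(P_2y)^\top GP_1x+\psi(x,y)\big\},\\
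\Psi'&=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \big\{\|P_1x\|_2\,g^\top P_2y+\|P_2y\|_2\,h^\top P_1x+\psi(x,y)\big\}.
\end{align*}
Then $\Pb(\Psi<s)\le2\,\Pb(\Psi'\le s)$ for all $s\in\R$.
\end{lemma}

The cited statement has identity maps in place of $P_1$ and $P_2$. To obtain the form above, apply it to the images of $\mathcal X$ and $\mathcal Y$ under the injective maps $x\mapsto(P_1x,\epsilon x)$ and $y\mapsto(P_2y,\epsilon y)$, and let $\epsilon\to0$. By symmetry, we may transpose $G$ and change the signs of $G$, $g$ and $h$. In this appendix the lemma is applied conditionally on $\Xi$.

We also need two consequences of the law of large numbers. First, for every $\varepsilon>0$ there is $\delta>0$ such that w.h.p.
\begin{equation}\label{eq:ui}
\sqrt{|V|}+\|\Xi_V\|+\|g_V\|_2\le\varepsilon\sqrt N\qquad\text{for all } V\subseteq[N]\text{ with }|V|\le\delta N.
\end{equation}
Indeed, $U_i=1+\|\xi_i\|_2^2+g_i^2$ is integrable, and $\sum_{i\in V}U_i\le x|V|+\sum_{i:\,U_i>x}U_i$ for every $x>0$. Second,
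\begin{equation}\label{eq:lln}
N^{-1/2}\big\|(s\one+\beta g-\Xi v)_+\big\|_2\ \longrightarrow\ D(s,v,\beta):=\big(\Ex[(s+\beta\gamma-v^\top\xi)_+^2]\big)^{1/2}
\end{equation}
in probability, uniformly for $(s,v,\beta)$ in bounded sets. The convergence is uniform because the left-hand side is w.h.p. Lipschitz with a fixed constant. The limit $D$ is continuous.

We first collect three properties of $Z$. Part (ii) uses the standard net argument for compressible vectors; see \cite{RV}.

\begin{proposition}\label{prop:geom}
\begin{itemize}
\item[\rm(i)] There is $c_1>0$ such that w.h.p. $\|Z\|\le c_1\sqrt N$.
\item[\rm(ii)] For every $\delta>0$ there is $\eta>0$ such that w.h.p. every $d$ with $\|d\|_2=1$ and $\|d\|_1\le\eta\sqrt N$ satisfies
\[
\min_iz_i^\top d<0\qquad\text{and}\qquad\big|\{i:|z_i^\top d|\le\eta\}\big|\le\delta N.
\]
\item[\rm(iii)] If $\kappa>\kappa^*$, there is $c_2>0$ such that w.h.p. $\|Z^\top\alpha\|_2\ge c_2\sqrt N\|\alpha\|_2$ for all $\alpha\ge0$.
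\end{itemize}
\end{proposition}
\begin{proof}
Part (i) follows from $\|Z\|\le B(\|\Xi\|+\|G\|)$, the law of large numbers and the usual bound on $\|G\|$.

(ii) Let $\Sigma=\{(v,\beta):\|v\|_2^2+\beta^2=1,\ \beta\ge0\}$. For a unit vector $d$, the variable $z_1^\top d$ has the law of $\|Td\|_2(v^\top\xi+\beta\gamma)$ for some $(v,\beta)\in\Sigma$, and $\|Td\|_2\ge1/B$. For each $(v,\beta)\in\Sigma$, the variable $v^\top\xi+\beta\gamma$ is almost surely nonzero and is negative with positive probability. By compactness of $\Sigma$ and Fatou's lemma, there are $p,\tau>0$, independent of $N$, such that
\[
\Pb(z_1^\top d\le-2\tau)\ge2p,\qquad\Pb(|z_1^\top d|\le2\tau)\le\delta/4
\]
for all unit vectors $d$. By Hoeffding's inequality, there is $c>0$ such that a fixed unit vector $d'$ satisfies
\begin{equation}\label{eq:net}
|\{i:z_i^\top d'\le-2\tau\}|\ge pN,\qquad|\{i:|z_i^\top d'|\le2\tau\}|\le\delta N/2
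\end{equation}
with probability at least $1-2e^{-cN}$.

Choose $\epsilon\in(0,1)$ with $c_1^2\epsilon^2/\tau^2<\min\{p,\delta/2\}$. The unit vectors with at most $k=\lceil\sigma N\rceil$ nonzero entries have an $\epsilon/2$-net of size at most $\binom nk(5/\epsilon)^k$. For a small constant $\sigma>0$ and large $N$, this is at most $e^{cN/2}$. So w.h.p. \eqref{eq:net} holds on the whole net.

Let $\eta=\min\{\tau,\epsilon\sqrt\sigma/4\}$, and let $d$ be as in the statement. Keeping only its $k$ largest entries in absolute value moves $d$ by at most $\|d\|_1/\sqrt k\le\epsilon/4$, and renormalizing moves it by at most $\epsilon/4$ more. Thus $\|d-d'\|_2\le\epsilon$ for a net point $d'$. By (i), fewer than $\min\{p,\delta/2\}N$ indices satisfy $|z_i^\top(d-d')|>\tau$. Both claims now follow from \eqref{eq:net}.

(iii) Fix $v$ with $D(0,v,1)<\sqrt\kappa$. For every $\alpha$,
\[
B\sqrt{1+\|v\|_2^2}\ \|Z^\top\alpha\|_2\ge\max_{\|b\|_2\le1}\alpha^\top(\Xi v+Gb).
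\]
Minimize the right-hand side over unit vectors $\alpha\ge0$. The auxiliary objective is $\alpha^\top\Xi v-\|b\|_2g^\top\alpha+h^\top b$. The choice $b=h/\|h\|_2$ shows that the auxiliary value is at least
\[
\|h\|_2-\|(g-\Xi v)_+\|_2=\sqrt N\big(\sqrt\kappa-D(0,v,1)+o_P(1)\big).
\]
Lemma~\ref{lem:gordon} completes the proof.
\end{proof}

The dual of \eqref{LP} is
\begin{equation}\label{eq:dual}
\max\ \one^\top\alpha\quad\text{s.t.}\quad\alpha\ge0,\quad\|Z^\top\alpha\|_\infty\le1.
\end{equation}
The next result says that its solutions are spread over a constant fraction of the data, and that no small set of points carries much of their norm.

\begin{proposition}\label{prop:dual}
Let $\kappa>\kappa^*$.
\begin{itemize}
\item[\rm(i)] There are $R,a,\delta_1>0$ such that w.h.p. \eqref{LP} and \eqref{eq:dual} are solvable, and all their solutions $\hat w$ and $\hat\alpha$ satisfy
\[
\|\hat w\|_2\le R,\qquad\|\hat\alpha\|_2\le R,\qquad\big|\{i:\hat\alpha_i\ge a/\sqrt N\}\big|\ge3\delta_1N.
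\]
\item[\rm(ii)] For every $\theta>0$ there is $\delta_2>0$ such that w.h.p. $\|\hat\alpha_V\|_2<\theta$ for all solutions $\hat\alpha$ of \eqref{eq:dual} and all $V$ with $|V|\le\delta_2N$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) By Proposition~\ref{prop:geom}(iii), each feasible point of \eqref{eq:dual} has norm at most $\sqrt n/(c_2\sqrt N)$, which is bounded by a constant $R_1$. The point $\alpha=0$ is feasible. So both problems are solvable, and their common value $f$ is at most $R_1\sqrt N$.

Let $\eta_0$ be the constant of Proposition~\ref{prop:geom}(ii) for $\delta=1$. Since $Z\hat w\ge\one$, that result gives $f=\|\hat w\|_1>\eta_0\sqrt N\|\hat w\|_2$. Moreover, $\|\hat w\|_2\ge\|Z\hat w\|_2/\|Z\|\ge1/c_1$. Hence $\|\hat w\|_2\le R_1/\eta_0$ and $f\ge2a\sqrt N$, where $a=\eta_0/(2c_1)$. Put $R=\max\{R_1,R_1/\eta_0\}$ and $\mathcal S=\{i:\hat\alpha_i\ge a/\sqrt N\}$. Then
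\[
2a\sqrt N\le\one^\top\hat\alpha\le a\sqrt N+R\sqrt{|\mathcal S|},
\]
so we may take $3\delta_1=(a/R)^2$.

(ii) We may assume $\theta\le R$. For a constant $\delta_2>0$ chosen below, consider the compact sets
\begin{gather*}
\mathcal W=\{w:\|w\|_2\le R\},\qquad\mathcal A=\{\alpha\ge0:\|\alpha\|_2\le R\},\\
\mathcal D=\{\alpha\in\mathcal A:\|\alpha_V\|_2\ge\theta\text{ for some $V$ with }|V|\le\delta_2N\}.
\end{gather*}
The Lagrangian of \eqref{LP} and its auxiliary version are
\[
\Lambda(w,\alpha)=\|w\|_1+\alpha^\top(\one-\Xi v-Gb),\qquad
\Lambda'(w,\alpha)=\|w\|_1+\alpha^\top q-\|\alpha\|_2\,h^\top b,
\]
where $q=q(w)=\one-\Xi v+\|b\|_2\,g$. Put
\[
\psi_{\mathcal A}=\min_{w\in\mathcal W}\max_{\alpha\in\mathcal A}\Lambda'(w,\alpha),\qquad
\psi_{\mathcal D}=\max_{\alpha\in\mathcal D}\min_{w\in\mathcal W}\Lambda'(w,\alpha).
\]

We first compare these two values. On $\mathcal W$ we have $\|v\|_2,\|b\|_2\le BR$. The function $D(1,\cdot,\cdot)$ is continuous and positive, because $\Pb(v^\top\xi\le0)>0$ for every $v$. By \eqref{eq:lln}, there is $c_3>0$ such that w.h.p. $\|q_+\|_2\ge c_3\sqrt N$ on $\mathcal W$. Let $\varepsilon=\theta^2c_3/(16R)$. By \eqref{eq:ui}, we can choose $\delta_2$ so that w.h.p. $R\|q_V\|_2\le4\varepsilon\sqrt N$ for all $w\in\mathcal W$ and $|V|\le\delta_2N$.

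Let $w\in\mathcal W$ and $\alpha\in\mathcal D$, with a corresponding set $V$, and put $\varrho=\|\alpha\|_2\in[\theta,R]$. Then
\[
\alpha^\top q\le\sqrt{\varrho^2-\theta^2}\,\|q_+\|_2+R\|q_V\|_2
\le\Big(\varrho-\frac{\theta^2}{2R}\Big)\|q_+\|_2+4\varepsilon\sqrt N
\le\varrho\|q_+\|_2-4\varepsilon\sqrt N.
\]
The vector $\alpha'=\varrho\,q_+/\|q_+\|_2$ lies in $\mathcal A$, has the same norm as $\alpha$, and satisfies $q^\top\alpha'=\varrho\|q_+\|_2$. Thus $\Lambda'(w,\alpha)\le\Lambda'(w,\alpha')-4\varepsilon\sqrt N$. Taking for $w$ a minimizer in the definition of $\psi_{\mathcal A}$, we obtain w.h.p.
\[
\psi_{\mathcal D}\le\psi_{\mathcal A}-4\varepsilon\sqrt N.
\]

For fixed $\Xi$, the value $\psi_{\mathcal A}$ is a $\sqrt2BR^2$-Lipschitz function of $(g,h)$. Let $\bar\psi=\Ex[\psi_{\mathcal A}\mid\Xi]$. By Gaussian concentration, w.h.p. $|\psi_{\mathcal A}-\bar\psi|<\varepsilon\sqrt N$, and therefore also $\psi_{\mathcal D}<\bar\psi-3\varepsilon\sqrt N$. We apply Lemma~\ref{lem:gordon} to $\Lambda$, minimized over $\mathcal W$ and maximized over $\mathcal A$, and to $-\Lambda$, minimized over $\mathcal D$ and maximized over $\mathcal W$. This gives w.h.p.
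\[
\max_{\alpha\in\mathcal D}\min_{w\in\mathcal W}\Lambda\ \le\ \bar\psi-2\varepsilon\sqrt N\ <\ \bar\psi-\varepsilon\sqrt N\ \le\ \min_{w\in\mathcal W}\max_{\alpha\in\mathcal A}\Lambda.
\]
By (i), every pair of solutions $(\hat w,\hat\alpha)$ is a saddle point of $\Lambda$ lying in $\mathcal W\times\mathcal A$. Hence $\min_{\mathcal W}\Lambda(\cdot,\hat\alpha)=\min_{\mathcal W}\max_{\mathcal A}\Lambda$, and so $\hat\alpha\notin\mathcal D$.
\end{proof}

For part (b) of the theorem, we need a robust form of the non-separability result of \cite{Cover,CS}.

\begin{proposition}\label{prop:nonsep}
If $\kappa<\kappa^*$, there is $\delta\in(0,1)$ such that w.h.p. $\widehat E(w)\ge\delta$ for all $w\in\R^n$.
\end{proposition}
\begin{proof}
The function $D(0,v,\beta)-\beta\sqrt\kappa$ is continuous on the compact set $\Sigma$ defined above. It is at least $\beta(\sqrt{\kappa^*}-\sqrt\kappa)>0$ if $\beta>0$, and it is positive if $\beta=0$ by Assumption~\ref{ass}. Let $3\varepsilon>0$ be its minimum, and take $\delta\in(0,1)$ from \eqref{eq:ui}. Consider
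\[
\Psi=\min_{(v,b,s)}\ \max_{\alpha\ge0,\ \|\alpha\|_2\le1}\ -\alpha^\top(\Xi v+Gb+s),
\]
where $(v,b)$ is a unit vector and $s\in\R^N$ satisfies $\|s\|_0\le\delta N$ and $\|s\|_2\le N$. Let $\beta=\|b\|_2$, and let $V$ be the support of $s$. The inner maximum in the auxiliary problem is at least
\[
\|(\beta g-\Xi v-s)_+\|_2-\beta\|h\|_2\ \ge\ \|(\beta g-\Xi v)_+\|_2-\|g_V\|_2-\|\Xi_V\|-\beta\|h\|_2.
\]
By \eqref{eq:ui} and \eqref{eq:lln}, w.h.p. this exceeds $\varepsilon\sqrt N$ for all $(v,b,s)$. So $\Psi>0$ w.h.p., by Lemma~\ref{lem:gordon}.

Suppose that $\widehat E(w)<\delta$. Then $w\ne0$, and we may scale $w$ so that $Tw=(v,b)$ is a unit vector. The vector $s=(-Zw)_+$ has $\|s\|_0\le\delta N$ and $\|s\|_2\le Bc_1\sqrt N\le N$ for large $N$. Since $Zw+s\ge0$, we get $\Psi\le0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (b) follows from Proposition~\ref{prop:nonsep}, Lemma~\ref{lem:exchange} and $\widehat E\le\widehat H$.

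For part (a), take $R,a,\delta_1$ from Proposition~\ref{prop:dual}(i), and take $\eta$ from Proposition~\ref{prop:geom}(ii) with $\delta=\delta_1$. Put $c_4=\eta\min\{1,a\delta_1\}$ and $\theta=c_4/(2c_1)$. Take $\delta_2$ from Proposition~\ref{prop:dual}(ii), and let $K_0=1/\min\{\delta_1,\delta_2\}$. We work on the event where all these statements and Proposition~\ref{prop:geom}(i) hold. The rest of the argument is deterministic.

Let $\hat w$ and $\hat\alpha$ be primal and dual solutions, and let $|V|\le N/K_0$. We claim that
\begin{equation}\label{eq:key}
\|d\|_1+\sum_{i\notin V}\hat\alpha_i|z_i^\top d|\ \ge\ c_4\sqrt N\,\|d\|_2\qquad\text{for all }d\in\R^n.
\end{equation}
Let $\|d\|_2=1$. If $\|d\|_1>\eta\sqrt N$, the claim is clear. Otherwise, consider the at least $3\delta_1N$ indices with $\hat\alpha_i\ge a/\sqrt N$. At most $\delta_1N$ of them lie in $V$, and at most $\delta_1N$ have $|z_i^\top d|\le\eta$. The others contribute at least $a\eta\delta_1\sqrt N$ to the sum. This proves \eqref{eq:key}.

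Now let $|w|\le|\hat w|$ and $d=w-\hat w$. If $\hat w_j=0$, then $d_j=0$. If $\hat w_j\ne0$, then $\sign(\hat w_j)d_j=-|d_j|$, and complementary slackness gives $(Z^\top\hat\alpha)_j=\sign(\hat w_j)$. Hence $\hat\alpha^\top Zd=-\|d\|_1$. Using $2(-x)_+=|x|-x$, then \eqref{eq:key} and $\|\hat\alpha_V\|_2<\theta$, we obtain
\begin{align*}
2\sum_{i\notin V}\hat\alpha_i(-z_i^\top d)_+
&=\sum_{i\notin V}\hat\alpha_i|z_i^\top d|+\|d\|_1+\hat\alpha_V^\top Z_Vd\\
&\ge(c_4-c_1\theta)\sqrt N\|d\|_2=\frac{c_4}2\sqrt N\|d\|_2.
\end{align*}
If $\hat\alpha_i>0$, then $z_i^\top\hat w=1$, so $(-z_i^\top d)_+=(1-z_i^\top w)_+$. Since $\hat\alpha_i\le R$, it follows that
\[
L_{[N]\setminus V}(w)\ge\frac{c_4\sqrt N}{4R}\|d\|_2,\qquad\text{whereas}\qquad L_{[N]\setminus V}(\hat w)=0.
\]
Also, $\frac12\|w\|_2^2\ge\frac12\|\hat w\|_2^2-R\|d\|_2$. So $\hat w$ is the minimizer in \eqref{eq:rigid} whenever $C\ge C_0/\sqrt N$, where $C_0=4R^2/c_4$.

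Finally, if $K\ge K_0$, the choice $V=\cN_t$ gives $w^t(C,|\hat w|)=\hat w$ for all $t$. All validation margins are then at least $1$, and $E(C,|\hat w|)=H(C,|\hat w|)=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

Here $Z=[\,\Xi,\ G\,]$. For $t\in[K]$ and $j\in[n-r]$, define
\[
X_{tj}=\frac1{\sqrt m}\sum_{i\in\cN_t}G_{ij},\qquad S_j=\sum_{t=1}^KX_{tj},\qquad\sigma_{tj}=\sign(S_j-X_{tj}).
\]
The $X_{tj}$ are independent and standard normal. Let $A$ be the matrix with $A_{ij}=\sigma_{tj}G_{ij}$ for $i\in\cN_t$. Let $Q$ be the orthogonal projector on $\R^N$ that subtracts from each entry the mean of its fold.

\begin{proof}
Fix $C>0$ and $u\in\R_+^{n-r}$, and take $\wb=(0,\epsilon u)$. For small $\epsilon>0$, all margins are below $1$ on the whole box, so \eqref{eq:lower} separates over the coordinates. The weight of the $j$th noise feature in $w^t$ is the projection of $C\sqrt m(S_j-X_{tj})$ onto $[-\epsilon u_j,\epsilon u_j]$. Almost surely all $S_j-X_{tj}$ are nonzero, and then this weight is $\epsilon\sigma_{tj}u_j$ for small $\epsilon$. The vector of validation margins is therefore $\epsilon Au$, and
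\begin{equation}\label{eq:linear}
E(C,\wb)=\frac1N\big|\{i:(Au)_i\le0\}\big|.
\end{equation}

The matrix $QG$ is independent of $X$. Its blocks, indexed by a fold and a column, are independent and symmetrically distributed. Consequently, given $X$, the matrix $A$ has the law of
\[
\bar A+QG',\qquad\text{where }\bar A_{ij}=\sigma_{tj}X_{tj}/\sqrt m\ \text{ for }i\in\cN_t,
\]
and $G'$ is an independent standard normal matrix. The sign $\sigma_{tj}$ is independent of $X_{tj}$, and the correlation of $S_j-X_{tj}$ with $S_j$ is $\sqrt{1-1/K}$. Gaussian integration by parts and the arcsine formula for signs give
\begin{equation}\label{eq:rho}
\Ex\big[\sigma_{tj}X_{tj}\cdot|S_j|\big]=\Ex\big[\sigma_{tj}\sign(S_j)\big]=\rho_K.
\end{equation}

(a) Let $u$ be the unit vector proportional to $(|S_j|)_j$. By \eqref{eq:rho}, $\Ex S_j^2=K$ and the law of large numbers, $(\bar Au)_i=\rho_K\sqrt\kappa+o_P(1)$ uniformly in $i$, as this quantity takes only $K$ values. Given $X$, the vector $G'u$ is standard normal, and $Q$ changes its entries by $o_P(1)$ uniformly. Hence the right-hand side of \eqref{eq:linear} converges in probability to $\Phi(-\rho_K\sqrt\kappa)$.

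(b) By \eqref{eq:linear}, it suffices to show that the linear system $Au\ge\one$, $u\ge0$ is w.h.p. feasible. By Farkas' lemma, it is feasible if
\begin{equation}\label{eq:farkas}
\min_{\alpha\ge0,\ \|\alpha\|_2=1}\ \ \max_{u\ge0,\ \|u\|_2=1}\ \alpha^\top Au>0.
\end{equation}
We apply Lemma~\ref{lem:gordon} conditionally on $X$. The auxiliary objective is
\[
\alpha^\top\bar Au+\|Q\alpha\|_2\,h^\top u-g^\top Q\alpha.
\]
Let $u$ be the unit vector proportional to $((h_j)_+|S_j|)_j$. By \eqref{eq:rho} and the law of large numbers,
\[
h^\top u=\sqrt N\big(\sqrt{\kappa/\pi}+o_P(1)\big),\qquad(\bar Au)_i=\rho_K\sqrt{\kappa/\pi}+o_P(1)\quad\text{uniformly in }i.
\]
Write $g=g_+-g_-$ with $g_-=(-g)_+$. For $\alpha\ge0$, we have $g_-^\top\alpha\ge0$, so
\[
g^\top Q\alpha\le\|Qg_+\|_2\|Q\alpha\|_2+\alpha^\top(I-Q)g_-.
\]
Here $\|Qg_+\|_2^2/N\to(\pi-1)/(2\pi)$ in probability. The entries of $(I-Q)g_-$ are the $K$ fold means of $g_-$, which tend to $1/\sqrt{2\pi}$. Uniformly in $\alpha$, the auxiliary objective at $u$ is thus at least
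\[
\sqrt{\frac N\pi}\,\|Q\alpha\|_2\Big(\sqrt\kappa-\sqrt{\frac{\pi-1}2}+o_P(1)\Big)
+\frac{\one^\top\alpha}{\sqrt\pi}\Big(\rho_K\sqrt\kappa-\frac1{\sqrt2}+o_P(1)\Big).
\]
Both brackets have positive limits when $\kappa>\kappa_K$, and $\one^\top\alpha\ge1$. So the auxiliary value is w.h.p. bounded below by a positive constant, and Lemma~\ref{lem:gordon} shows that \eqref{eq:farkas} holds w.h.p.
\end{proof}

\end{document}
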